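# Order Reduction of Hybrid Cones: Worst-Case Optimal Cone Counts for Exact Reachability and Estimation with Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Cones describe the reachable sets of switched linear systems with ellipsoidal uncertainty exactly, but the known identities use at least $k+1$ Euclidean cone constraints after $k$ steps. This paper determines how far that number can be reduced without changing the set. We fix the state dimension $n\ge2$, assume invertible modes and full-dimensional initial and disturbance ellipsoids, and allow the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms.

For each such system, $O(k/\log k)$ Euclidean cones suffice with total size $O(k^{1+\epsilon})$. For diagonal systems with distinct positive eigenvalues, every polynomial-size description needs this order. Now leave the size free and let each Euclidean norm contain at most $D$ generators. The worst-case optimum is then $(1+o(1))\,k/\log_2D$ when $D\to\infty$ and $\log D=o(k)$. With no limit on $D$, it is exactly $n+1$ for all $k\ge2^n+n-2$. Measurement updates behave differently. For a disturbance-free oscillator in $\mathbb R^6$, the exact estimate after $k$ measurements can require $k$ nonpolyhedral cones, for any size and any $\ell_p$ norms.

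## 1. Introduction

Generator-based set representations make set operations exact by stacking the data of the operands. This applies to constrained zonotopes [18], ellipsotopes [11], Constrained Convex Generators [19] and Hybrid Zonotopes [5]. Silvestre [20] recently combined norm cones with binary generators in the Hybrid Cone format. That work gives a union of minimal overhead relative to its operands, and it names order reduction over long horizons as a direction for further research.

The cones that are not polyhedral are what separates a Hybrid Cone from a Hybrid Zonotope. Each ellipsoidal disturbance or measurement contributes one. They can be removed approximately, by enclosing a Minkowski sum in one ellipsoid [10] or by using polyhedral approximations [4]. We ask how many are needed when no error is allowed.

The closest results come from the theory of conic lifts. Gouveia, Parrilo and Thomas [9] and Fawzi and Safey El Din [8] bound the size of a lift using the degree of an algebraic boundary. For lifts with blocks of order $d$, the bound in [8] on the number of blocks is the logarithm of that degree divided by $d^2$. It counts linear inequalities as blocks and does not allow binary variables. On the constructive side, Scheiderer [17] proves second-order cone representability of compact convex semialgebraic sets with Nash-smooth, positively curved boundary, without bounding the number of cones. Vielma [21] shows that homothetic members of a union can share a nonlinear constraint. Nie, Parrilo and Sturmfels [13] express a sum of norms as the top eigenvalue of a Kronecker sum and compute its algebraic degree.

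Our construction starts from the matrix of [13]. Deleting its first row and column turns a semidefinite matrix into a definite one. As a result, $n+1$ convex quadratic inequalities describe any sum of full-dimensional ellipsoids inside a small polyhedral sector, and binary generators let all sectors and switching sequences use the same cones. Applying this to blocks of summands trades the number of cones against their dimension.

We then prove matching lower bounds for descriptions with $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, allowing arbitrarily many binary generators and linear constraints. A refinement of the degree method matches the trade-off, including its leading constant. This bound becomes vacuous for cones of unrestricted dimension. In that regime we use covering gonality [3] to show that $n+1$ is optimal at long horizons. Finally, we exhibit an estimation problem in which no cone can be removed.

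Sections 2 and 3 fix the problem and the notation. Sections 4 and 5 give the reduction, and Section 6 proves its optimality. Section 7 treats measurement updates, and Section 8 evaluates the bounds.

## 2. Problem Formulation

### 2.1 Switched Linear Systems

Consider

$$x_{k+1}=A_{q_k}x_k+B_{q_k}w_k,\qquad x_0\in\mathcal X_0\subset\mathbb R^n,\quad w_k\in\mathcal W,$$

where $q_k$ ranges freely over a finite set $\mathcal Q$. Let $\mathcal X_k$ be the set of states reachable at time $k$.

**Assumption 1.** We have $n\ge2$, the sets $\mathcal X_0$ and $\mathcal W$ are ellipsoids with nonempty interior, every $A_q$ is invertible, and every $B_q$ has rank $n$.

Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball in $\mathbb R^n$. Under Assumption 1, $\mathcal X_k$ is a finite union of translates of sets $G_0\mathbb B+\dots+G_k\mathbb B$ with invertible $G_i\in\mathbb R^{n\times n}$.

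### 2.2 Set-Valued Estimation

Suppose that outputs $y_i=Cx_i+\nu_i$ with $|\nu_i|\le1$ are also available. The exact estimate is the set of current states of all trajectories consistent with these outputs. Each measurement intersects the predicted set with $\{x:|y_i-Cx|\le1\}$.

In both problems we seek the smallest number of nonpolyhedral cones in any Hybrid Cone that equals the set.

## 3. Hybrid Cones and Their Convex Pieces

**Definition 1 (Hybrid Cone [20]).** A Hybrid Cone is a set

$$\{G\xi+c:\ A\xi=b,\ \ \|S_i\xi\|_{p_i}+f_i^\top\xi\le d_i\ (1\le i\le N_g),\ \ E\xi\in\{-1,1\}^{n_b}\},$$

where $S_i$ selects continuous generators and $E$ selects binary ones.

Linear inequalities are included by taking $S_i=0$ and $p_i=\infty$. We call a constraint *curved* if $1<p_i<\infty$. Its *width* is the number of generators inside the norm. A Hybrid Cone is *Euclidean* if all its curved cones have $p_i=2$. Its *size* is the total number of generators, equalities and cone constraints. Coefficients are arbitrary real numbers.

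Let $M_n(k,D)$ be the least $m$ such that, for every system satisfying Assumption 1, $\mathcal X_k$ is a Euclidean Hybrid Cone with at most $m$ curved cones of width at most $D$. We write $D=\infty$ when the width is unrestricted.

**Definition 2 (Piece).** Let $\mathcal L_D=\{(\tau,z)\in\mathbb R\times\mathbb R^D:|z|\le\tau\}$. An *$(m,D)$-piece* is a set

$$\{x:\ (x,a)\in P\ \text{ for some }a=(a_1,\dots,a_m)\in\mathcal L_D^m\},\tag{1}$$

where $P$ is a polyhedron. The piece is *bounded* if $P$ is a polytope.

**Lemma 1 (Sharing cones).**

(i) A Euclidean Hybrid Cone with at most $m$ curved cones of width at most $D$ is a finite union of $(m,D)$-pieces.

(ii) Every finite union of bounded $(m,D)$-pieces is such a Hybrid Cone. Its size is linear in the total number of variables and inequalities describing the polytopes.

*Proof.* (i) Fix the binary generators. For each curved cone introduce $a_j=(d_j-f_j^\top\xi,S_j\xi)$, padded with zeros. All conditions other than $a_j\in\mathcal L_D$ are polyhedral, and eliminating $\xi$ gives $P$.

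(ii) Let the nonempty polytopes be $\{\pi:F_l\pi\le b_l\}$, where $\pi$ collects $x$, $a$ and any bounded auxiliary variables. Their union is given by Balas's formulation [2],

$$\pi=\sum_l\pi_l,\qquad F_l\pi_l\le\lambda_lb_l,\qquad\sum_l\lambda_l=1,\qquad2\lambda_l-1\in\{-1,1\}.$$

Impose the $m$ cone constraints once, on the $a$-coordinates of $\pi$. ∎

## 4. Exact Reduction of Minkowski Sums

Let $\mathcal Z=\sum_{i=1}^rG_i\mathbb B\subset\mathbb R^n$, with $n\ge2$ and invertible $G_i$. Its support function is $h(t)=\sum_i|G_i^\top t|$. Each boundary point has a unique unit outer normal $s$, which depends continuously on the point, and the point equals $\nabla h(s)$.

Following [13], define

$$\Lambda_i(t)=\begin{bmatrix}0&t^\top G_i\\G_i^\top t&0\end{bmatrix},\qquad\Lambda(t)=\sum_{i=1}^rI\otimes\dots\otimes\Lambda_i(t)\otimes\dots\otimes I,$$

with $\Lambda_i$ in position $i$. For $s\ne0$ put

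$$v(s)=\bigotimes_{i=1}^r\begin{bmatrix}1\\G_i^\top s/|G_i^\top s|\end{bmatrix}.$$

The first entry of $v(s)$ is $1$, and $|v(s)|^2=2^r$.

**Lemma 2.** The following hold.

(i) For $s\ne0$, $t\in\mathbb R^n$ and $\eta\in\mathbb R$,
$$v(s)^\top(\eta I-\Lambda(t))v(s)=2^r(\eta-t^\top\nabla h(s)).$$

(ii) For $t\ne0$, we have $h(t)I-\Lambda(t)\succeq0$. If the first entry of a vector $z$ is zero, then
$$z^\top(h(t)I-\Lambda(t))z\ge2^{-r}\min_i|G_i^\top t|\;|z|^2.$$

(iii) The vectors $v(s)$ span a space of dimension at most $2^r(r+1)^{n-1}$.

*Proof.* (i) The $i$th factor of $v(s)$ has squared norm $2$. The quadratic form of $\Lambda_i(t)$ takes the value $2t^\top G_iG_i^\top s/|G_i^\top s|$ on it. Summing over $i$ gives the identity.

(ii) The eigenvalues of $\Lambda_i(t)$ are $\pm|G_i^\top t|$ and $0$. The largest is simple, with the $i$th factor of $v(t)$ as eigenvector. Eigenvalues add in a Kronecker sum. Hence $h(t)I-\Lambda(t)$ has kernel $\mathbb Rv(t)$, and its other eigenvalues are at least $\sigma=\min_i|G_i^\top t|$.

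If the first entry of $z$ is zero, then $(z^\top v(t))^2\le(2^r-1)|z|^2$. The quadratic form is therefore at least
$$\sigma\big(|z|^2-2^{-r}(z^\top v(t))^2\big)\ge2^{-r}\sigma|z|^2.$$

(iii) Each entry of $v(s)$ is a form of degree $|J|$ in $s$ divided by $\prod_{i\in J}|G_i^\top s|$, for some $J\subseteq\{1,\dots,r\}$. For each $J$, these forms span at most $(r+1)^{n-1}$ dimensions. The span of the entry functions and the span of the vectors $v(s)$ have the same dimension. ∎

**Proposition 1 (Reduction of a sum).** Suppose the summands of $\mathcal Z$ are split into $\beta$ blocks, each with at most $\ell$ summands. Then $\mathcal Z$ is a finite union of bounded $(n+\beta,D)$-pieces, with $D=\beta2^\ell(\ell+1)^{n-1}$.

*Proof.* Let $r_b$, $h^b$, $\Lambda^b$ and $v^b(s)$ be the objects above for block $b$. Let $\mathcal A$ be the affine space of tuples $v=(v^1,\dots,v^\beta)$ in which each $v^b$ lies in the span of the vectors $v^b(s)$ and has first entry $1$. By Lemma 2(iii), $\dim\mathcal A\le D-1$.

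For $\zeta=(t,\eta)\in\mathbb R^n\times\mathbb R^\beta$, define a function on $\mathbb R^n\times\mathcal A$ by

$$\varphi_\zeta(x,v)=t^\top x-\sum_b\eta_b+\sum_b2^{-r_b}(v^b)^\top(\eta_bI-\Lambda^b(t))v^b.$$

It is linear in $\zeta$. Set $\psi(t)=(t,h^1(t),\dots,h^\beta(t))$. Lemma 2 gives three facts.

- (a) For all $\zeta$ and $s\ne0$, $\varphi_\zeta$ vanishes at $(\nabla h(s),v^1(s),\dots,v^\beta(s))$.
- (b) For $t\ne0$, $\varphi_{\psi(t)}(x,v)\ge t^\top x-h(t)$.
- (c) For $p\ne0$, $\varphi_\zeta$ is convex for all $\zeta$ near $\psi(p)$.

Fact (c) holds because, at $\zeta=\psi(p)$, the quadratic part is positive definite on the direction space of $\mathcal A$.

*Local description.* Fix a unit vector $p$. In the hyperplane through $\psi(p)$ orthogonal to $\psi(p)$, choose a regular simplex centered at $\psi(p)$, small enough that (c) applies to its vertices $\zeta_1,\dots,\zeta_{n+\beta}$. The cone generated by these vertices contains $\psi(t)$ for all $t$ in an open neighborhood $U_p$ of $p$. Define

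$$\mathcal C_p=\{x:\ \exists v\in\mathcal A,\ \ \varphi_{\zeta_j}(x,v)\le0,\ \ j=1,\dots,n+\beta\}.\tag{2}$$

Restrict $(x,v)$ in (2) to a box containing the bounded set of points in (a).

In coordinates $z$ on $\mathcal A$, each inequality has the form $|Lz|^2\le\gamma$ with $\gamma$ affine in $(x,z)$. This is equivalent to $|(2Lz,\gamma-1)|\le\gamma+1$. Thus $\mathcal C_p$ is a bounded $(n+\beta,D)$-piece.

By (a) and convexity, $\mathcal Z\subseteq\mathcal C_p$. By (b) and linearity in $\zeta$, every $x\in\mathcal C_p$ satisfies $t^\top x\le h(t)$ for all $t\in U_p$.

*Covering.* By compactness and continuity of the normal, $\mathbb R^n$ is covered by finitely many polyhedral cones $F$ with the following property: the unit normals at all points of $F\cap\partial\mathcal Z$ lie in a single $U_p$.

For such $F$ and $p$, write a nonzero $x\in F\cap\mathcal C_p$ as $\rho\bar x$, with $\rho>0$ and $\bar x\in F\cap\partial\mathcal Z$. If $t$ is the normal at $\bar x$, then $\rho h(t)=t^\top x\le h(t)$, so $\rho\le1$. Hence $F\cap\mathcal C_p=F\cap\mathcal Z$, and these pieces cover $\mathcal Z$. ∎

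## 5. Reachable Sets of Switched Linear Systems

**Theorem 1 (Exact order reduction).** Under Assumption 1, $\mathcal X_k$ is a Euclidean Hybrid Cone with at most $n+1$ curved cones. Moreover, if $\ell\ge1$ is an integer with $2^\ell(\ell+1)^n\le D$, then

$$M_n(k,D)\le\Big\lceil\frac{k+1}{\ell}\Big\rceil+n\Big\lceil\frac{k+1}{\ell^2}\Big\rceil.\tag{3}$$

*Proof.* For the first claim, apply Proposition 1 with one block to every switching sequence, and then apply Lemma 1(ii).

For (3), split the $k+1$ summands of each sequence into $\lceil(k+1)/\ell\rceil$ blocks of at most $\ell$ summands. Collect these into $\lceil(k+1)/\ell^2\rceil$ groups of at most $\ell$ blocks, and apply Proposition 1 to each group. This uses one cone per block and $n$ more per group, all of width at most $D$.

Minkowski addition distributes over unions. A sum of bounded pieces is a bounded piece whose cones are those of the summands. Lemma 1(ii) finishes the proof. ∎

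Theorem 1 does not bound the number of pieces. A logarithmic saving remains possible when the whole description must have nearly linear size.

**Corollary 1 (Growth of the description).** Fix a system satisfying Assumption 1 and $\epsilon>0$. Then $\mathcal X_k$ is a Euclidean Hybrid Cone of size $O(k^{1+\epsilon})$ with $O(k/\log k)$ curved cones. The constants depend on the system and on $\epsilon$.

*Proof.* For a switching sequence of length $\ell$, the state changes by $x^+\in\Phi x+c+\mathcal Z$. Here $\mathcal Z$ is a sum of $\ell$ ellipsoids with $\|G_i\|,\|G_i^{-1}\|\le2^{O(\ell)}$. We count the pieces of Proposition 1 for $\beta=1$.

For unit $p$, the eigenvalue bound in Lemma 2(ii) is at least $2^{-O(\ell)}$. The maps $(t,\eta)\mapsto\eta I-\Lambda(t)$ and $\psi$ are $2^{O(\ell)}$-Lipschitz, and $|\psi(p)|\ge1$. We may therefore take both the simplex and $U_p$ of radius $2^{-O(\ell)}$.

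The body $\mathcal Z$ lies between centered balls of radii $2^{-O(\ell)}$ and $2^{O(\ell)}$. Its principal radii of curvature are at least $2^{-O(\ell)}$, because the Hessians of the support functions add. Consequently, the map from a unit direction to the normal at the boundary point in that direction is $2^{O(\ell)}$-Lipschitz. The cones $F$ can thus be generated by a grid of mesh $2^{-O(\ell)}$ on the boundary of a cube. This gives $2^{O(\ell)}$ pieces, each of size $2^{O(\ell)}$.

Restrict $x$ to a box containing $\mathcal X_0,\dots,\mathcal X_k$. By Lemma 1(ii), the set of pairs $(x,x^+)$ over all $|\mathcal Q|^\ell$ sequences is a Hybrid Cone of size $2^{O(\ell)}$ with $n+1$ curved cones.

Starting from $\mathcal X_0$, connect $\lceil k/\ell\rceil$ such relations by equalities, shortening the last if needed. The result has size $k2^{O(\ell)}$ and at most $1+(n+1)\lceil k/\ell\rceil$ curved cones. Take $\ell=\lceil\delta\log_2k\rceil$ with $\delta>0$ sufficiently small. ∎

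## 6. Minimality of the Reduction

Throughout this section, $n\ge2$ and the system has a single mode:

$$x_{k+1}=Ax_k+w_k,\qquad A=\operatorname{diag}(\alpha_1,\dots,\alpha_n),\qquad\mathcal X_0=\mathcal W=\mathbb B.\tag{4}$$

The $\alpha_l$ are distinct positive numbers, so the system can be chosen stable. The support function of $\mathcal X_k$ is $h(u)=\sum_{i=0}^k|A^iu|$.

We first eliminate the binary generators and linear inequalities from an arbitrary description.

**Lemma 3 (Reduction to one conic program).** Suppose $\mathcal X_k$ is a Euclidean Hybrid Cone with $m_0$ curved cones of width at most $D$. Then there are $m\le m_0$, $N\le m(D+1)$, a nonempty open set $U\subset\mathbb R^n\setminus\{0\}$, and affine maps $x,\tau_j,z_j$ on $\mathbb R^N$ such that

$$h(u)=\max\{u^\top x(\omega):\ |z_j(\omega)|\le\tau_j(\omega),\ j=1,\dots,m\}\qquad(u\in U).\tag{5}$$

This program is strictly feasible. For $u\in U$, every optimal solution has $|z_j|=\tau_j>0$ for all $j$.

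*Proof.* Call a description (1) *exact at $u$* if the maximum of $u^\top x$ over it is attained and equals $h(u)$. The set of such $u$ is semialgebraic. We use the fact that a semialgebraic set with empty interior is nowhere dense.

For each $u$, some piece from Lemma 1(i) is exact. Hence one piece is exact on a nonempty open set. Among all descriptions (1) of width $D$ that are exact on some nonempty open set $U$, choose one with the fewest cones and, subject to that, the fewest linear inequalities.

Two changes preserve exactness at $u$. We may add an equation satisfied by an optimal solution. By convexity, we may also delete a constraint that an optimal solution satisfies strictly.

If a linear inequality remained, then for every $u\in U$ it could be either deleted or made an equation. One of these two descriptions would be exact on an open set, contrary to minimality. Thus $P$ is an affine space.

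Likewise, cone $j$ can be removed at any $u$ where an optimal solution has $a_j=0$ or $a_j\in\operatorname{int}\mathcal L_D$. By minimality these $u$ form a nowhere dense set, and we shrink $U$ to avoid it.

If no feasible point had $a_j\in\operatorname{int}\mathcal L_D$, the feasible values of $a_j$ would form a convex subset of $\partial\mathcal L_D$. They would lie on one ray, and linear constraints could replace the cone. So each cone has a feasible point in its interior. The average of these points is strictly feasible.

Finally, $P$ has no direction $(x',0)$ with $x'\ne0$, since the objective would then be unbounded for some $u\in U$. Therefore $N=\dim P\le m(D+1)$. Parametrize $P$ by $\omega\in\mathbb R^N$. ∎

Varieties below are complex. The *gonality* of an irreducible curve is the least degree of a nonconstant rational map from it to $\mathbb P^1$. The *covering gonality* $\operatorname{cg}(Y)$ of an irreducible projective variety is the least $c$ such that a general point of $Y$ lies on a curve of gonality at most $c$. It is a birational invariant. We use two facts from [3].

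- **(G1)** If $Y$ is smooth and its canonical bundle is $\mathcal O_Y(j)$ for a projective embedding and some $j\ge0$, then $\operatorname{cg}(Y)\ge j+2$ [3, Example 1.2(iv), Theorem 1.10].
- **(G2)** If an irreducible projective variety $Y'$ has a generically finite surjection onto $Y$ and a dominant rational map of degree $c$ to $\mathbb P^{\dim Y}$, then $\operatorname{cg}(Y)\le c$ [3, Lemma 1.9 and (3.1)].

**Lemma 4 (Graph of the support function).** There is an irreducible hypersurface $H\subset\mathbb P^n$ in which $\{(u:h(u)):u\in U\}$ is Zariski dense, for every nonempty open $U\subset\mathbb R^n\setminus\{0\}$. It has degree at least $2^{k+1}$. If $k\ge n-1$, then $\operatorname{cg}(H)\ge k-n+3$.

*Proof.* Let $Y\subset\mathbb P^{n+k}$, with coordinates $(u:y_0:\dots:y_k)$, be defined by

$$\sum_{l=1}^n\alpha_l^{2i}u_l^2-y_i^2=0,\qquad i=0,\dots,k.$$

Every square submatrix of $V=(\alpha_l^{2i})_{i,l}$ is nonsingular, by Descartes' rule of signs. Hence any $k+1$ columns of $[V\ \ {-I}]$ are independent.

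At a point of $Y$, the squared coordinates form a nonzero kernel vector of this matrix. At least $k+2$ coordinates are therefore nonzero, and the Jacobian has full rank. So $Y$ is a smooth complete intersection of dimension $n-1\ge1$. It is connected, hence irreducible, and by adjunction its canonical bundle is $\mathcal O_Y(k+1-n)$.

The points with $u\in U$ and $y_i=|A^iu|$ project to a Zariski dense subset of $\mathbb P^{n-1}$, so they are dense in $Y$. Let $H$ be the image of $Y$ under the map to $(u:\sum_iy_i)$.

No nonempty subsum of the $y_i$ vanishes at the points just described. Each subsum thus vanishes only on a proper subvariety of $Y$. For general $u$, it follows that the $2^{k+1}$ choices of signs give distinct values of $\sum_iy_i$. Hence $\deg H\ge2^{k+1}$ and $Y\to H$ is birational. Now apply (G1). ∎

The next proof follows the degree method of [8, 9]. For generic programs, degree counts of this type appear in [14]. Since (5) need not be generic, we regularize it first.

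**Theorem 2 (Cones of bounded width).** Every Euclidean Hybrid Cone equal to the set $\mathcal X_k$ of (4), with curved cones of width at most $D$, has at least

$$\frac{k+2}{\log_2(6D+12)}-1$$

curved cones.

*Proof.* Projection onto two coordinates adds no cones and gives a planar system of the form (4). We may therefore assume $n=2$.

Take (5) and put $g_j=|z_j|^2-\tau_j^2$. Choose an open segment $u(\theta)=u_0+\theta u_1$ in $U$, with $u_0,u_1$ linearly independent. For $\varepsilon>0$, maximize

$$u(\theta)^\top x(\omega)+\varepsilon\,\Xi(\omega),\qquad\Xi(\omega)=-\tfrac12|\omega|^2+\sum_j\log(-g_j(\omega)),$$

over the strictly feasible points of (5).

The logarithmic terms are concave there, so the Hessian is negative definite. The objective tends to $-\infty$ at the boundary and at infinity. It thus has a unique maximizer $\omega_\varepsilon(\theta)$, which is analytic in $\theta$.

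Set $y_\varepsilon(\theta)=u(\theta)^\top x(\omega_\varepsilon(\theta))$. The function $\Xi$ is bounded above, and strictly feasible points are dense in the feasible set. Comparison with these points gives $y_\varepsilon(\theta)\to h(u(\theta))$ as $\varepsilon\to0$.

With $\mu_j=-\varepsilon/g_j$, the maximizer satisfies

$$\nabla_\omega(u(\theta)^\top x)-\varepsilon\omega-\sum_j\mu_j\nabla g_j(\omega)=0,\qquad\mu_jg_j(\omega)+\varepsilon=0\quad(1\le j\le m).\tag{6}$$

The Jacobian in $(\omega,\mu)$ is nonsingular there, because its Schur complement with respect to the block $\operatorname{diag}(g_j)$ is the Hessian above. The analytic arc of maximizers therefore lies in an irreducible curve $\Gamma$ that is a component of the complex solution set of (6).

Map $\Gamma$ to the plane by $(\theta,u(\theta)^\top x(\omega))$, and let $d$ be the degree of the closure of its image. A general line meets the image in $d$ points, each with a preimage in $\Gamma$ lying on no other component. Adding the equation of this line to (6) thus gives a system with at least $d$ isolated solutions.

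Group the variables as $\omega\in\mathbb C^N$ and $(\mu,\theta)\in\mathbb C^{m+1}$. There are $N+1$ equations of bidegree at most $(1,1)$ and $m$ of bidegree at most $(2,1)$. The multihomogeneous Bézout theorem [12] bounds the number of isolated solutions by the coefficient of $a^Nb^{m+1}$ in $(a+b)^{N+1}(2a+b)^m$. Hence

$$d\le\Delta:=2^m\binom{N+m+1}{m+1}\le2^m\big(e(D+2)\big)^{m+1}.$$

For each $\varepsilon$, choose a polynomial of degree at most $\Delta$, with coefficient vector of norm one, that vanishes on the graph of $y_\varepsilon$. A subsequential limit as $\varepsilon\to0$ is a nonzero polynomial vanishing on the graph of $h(u(\theta))$. This graph is an infinite subset of the irreducible curve $H$, in an affine chart.

Lemma 4 now gives $2^{k+1}\le\Delta$. Since $2e<6$, we obtain $2^{k+2}\le(6D+12)^{m+1}$. ∎

**Theorem 3 (Cones of arbitrary width).** If $k\ge2^n+n-2$, every Euclidean Hybrid Cone equal to the set $\mathcal X_k$ of (4) has at least $n+1$ curved cones.

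*Proof.* Suppose (5) holds with $m\le n$, and again put $g_j=|z_j|^2-\tau_j^2$. We show that $\operatorname{cg}(H)\le2^n$. This contradicts Lemma 4, which gives $\operatorname{cg}(H)\ge2^n+1$.

*The optimality variety.* Let $\mathcal V$ consist of the complex points $(\mu,\omega,u,y)$ with $\mu\ne0$, $u\ne0$ and

$$\nabla_\omega(u^\top x)=\sum_j\mu_j\nabla g_j(\omega),\qquad g_j(\omega)=0\ \ (1\le j\le m),\qquad y=u^\top x(\omega).\tag{7}$$

Let $\Pi:\mathcal V\to\mathbb P^n$ send such a point to $(u:y)$.

By Lemma 3 and the Karush–Kuhn–Tucker theorem, (7) has a solution with $y=h(u)$ for each $u\in U$. The map $x(\cdot)$ is not constant, because $h$ is not linear on $U$. So $\mu=0$ is possible only for $u$ in a proper subspace. The closure of $\Pi(\mathcal V)$ therefore contains $H$.

For fixed $u$, any $y$ in (7) is a critical value of the polynomial $u^\top x(\omega)-\sum_j\mu_jg_j(\omega)$ in $(\omega,\mu)$. A complex polynomial has finitely many critical values, so $\Pi(\mathcal V)$ is not dense in $\mathbb P^n$. Since $H$ is an irreducible hypersurface, some component of $\mathcal V$ has an image whose closure is exactly $H$.

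Remove all other components from this one, and call the remainder $\mathcal V^\circ$. It is irreducible and open in $\mathcal V$. It is invariant under simultaneous scaling of $(\mu,u,y)$, since the connected group $\mathbb C^*$ preserves each component.

*Fixing the multipliers.* When $g_j(\omega)=0$, we have
$$\omega^\top\nabla g_j(\omega)=-\omega^\top\nabla g_j(0)-2g_j(0).$$
Given the other equations, the last equation of (7) is therefore equivalent to

$$y=u^\top x(0)-\sum_j\mu_j\big(\omega^\top\nabla g_j(0)+2g_j(0)\big).$$

For fixed $\mu$, system (7) thus consists of affine equations and $m$ quadratic equations in $(\omega,u,y)$. By Bézout's inequality, the degrees of its components sum to at most $2^m$.

Let $T_\mu$ be the closure of the image under $\Pi$ of the fiber of $\mathcal V^\circ$ over $\mu$. Passing to an open subset and projecting linearly do not increase the sum of the degrees. The bound $2^m$ therefore also holds for $T_\mu$.

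*Covering $H$ by curves.* Let $W\subset\mathbb P^{m-1}\times H$ be the closure of the image of $\mathcal V^\circ$. Let $W^\circ$ be a dense open subset of $W$ contained in that image. The variety $W$ is irreducible and maps onto $H$.

By scale invariance, the fibers over $[\mu]$ satisfy $W^\circ_{[\mu]}\subseteq T_\mu\subseteq W_{[\mu]}$. Hence $W^\circ_{[\mu]}$ is open in $T_\mu$, and the closures of its components have total degree at most $2^m$. There are two cases.

If the general nonempty fiber has positive dimension, every point of $W^\circ$ lies on a positive-dimensional component of its fiber. Hyperplane sections then give, through a general point of $H$, an irreducible curve of degree at most $2^m$. The gonality of a curve is at most its degree, so $\operatorname{cg}(H)\le2^n$.

Otherwise, $n-1\le\dim W\le m-1\le n-1$. Both projections of $W$ are then surjective and generically finite, and the one onto $\mathbb P^{n-1}$ has degree at most $2^n$. By (G2), $\operatorname{cg}(H)\le2^n$. ∎

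**Corollary 2 (Optimal cone counts).** Fix $n\ge2$.

(i) $M_n(k,\infty)=n+1$ for every $k\ge2^n+n-2$.

(ii) If $D\to\infty$ and $\log D=o(k)$, then $M_n(k,D)=(1+o(1))\,k/\log_2D$.

(iii) Fix a system (4) and $c>1$. Among Euclidean Hybrid Cones of size at most $k^c$ that equal $\mathcal X_k$, the least number of curved cones is $\Theta(k/\log k)$ as $k\to\infty$.

*Proof.* Part (i) combines Theorems 1 and 3. For (ii), the largest $\ell$ allowed in (3) is $\log_2D-O(\log\log D)$, so (3) matches Theorem 2. For (iii), use Corollary 1 with $\epsilon<c-1$, and Theorem 2 with $D=\lfloor k^c\rfloor$. ∎

## 7. Measurement Updates

Consider a sampled harmonic oscillator in three-dimensional space. Its state is a matrix $X_i\in\mathbb R^{3\times2}$ whose columns are the position and the scaled velocity. Only the position is measured:

$$X_{i+1}=X_iR,\qquad y_i=X_i\begin{bmatrix}1\\0\end{bmatrix}+\nu_i,\qquad|\nu_i|\le1,\qquad X_0\in[-1,1]^{3\times2}.\tag{8}$$

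Here $R$ is the planar rotation through an angle $\theta$, with $\theta/\pi$ irrational. There is no process disturbance. After $k$ measurements, the intersection identity in [20] describes the estimate with $k$ curved cones.

**Theorem 4 (No reduction for estimation).** Suppose $y_0=\dots=y_{k-1}=0$ in (8). Every Hybrid Cone equal to the exact estimate has at least $k$ curved cones, for any exponents, widths and size.

The proof uses the fact that the sum of two nonproportional boundary vectors of a curved cone lies in its interior. The same fact underlies the nonrepresentability results in [1, 7, 16].

*Proof.* Put $e_i=(\cos i\theta,\sin i\theta)^\top$. Up to an invertible linear map, the estimate is

$$\mathcal K=\{X\in[-1,1]^{3\times2}:\ |Xe_i|\le1,\ i=0,\dots,k-1\}.$$

For $O\in SO(3)$, let $X(O)$ consist of the first two columns of $O$. Then $X(O)\in\mathcal K$, and $X(O)e_i=O\hat e_i$ with $\hat e_i=(e_i,0)$.

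Suppose there are $m<k$ curved cones. As in Lemma 1(i), $\mathcal K$ is a finite union of sets (1), with each $\mathcal L_D$ replaced by an $\ell_{p_j}$ cone, $1<p_j<\infty$.

These sets are definable in the real exponential field, which is o-minimal [22]. In such a structure, definable families of nonempty sets admit definable selections, and definable maps are piecewise $C^2$ [6]. We thus obtain one piece, a nonempty connected open set $\Omega\subset SO(3)$, and a $C^2$ feasible lift $\pi(O)=(X(O),a(O))$ on $\Omega$.

After shrinking $\Omega$, we may assume the following.

- All points $\pi(O)$ lie in the relative interior of one face of $P$.
- Each $a_j(O)=(\tau_j,z_j)$ is always zero, always interior, or always a nonzero boundary vector.

In the last case put $\rho_j=z_j/\tau_j$. Let $V_i$ be the left-invariant vector field whose flow multiplies $O$ on the right by rotations about $\hat e_i$. This flow preserves $O\hat e_i$. Shrink $\Omega$ again so that each derivative $V_i\rho_j$ vanishes everywhere or nowhere.

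For $i\ne l$, the vectors $\hat e_i$, $\hat e_l$ and $\hat e_i\times\hat e_l$ are independent. So $V_i$, $V_l$ and $[V_i,V_l]$ span every tangent space. It follows that a nonconstant $\rho_j$ is annihilated by at most one $V_i$. Since $m<k$, some $V_i$ annihilates no nonconstant $\rho_j$.

Fix $O\in\Omega$ and move a short distance along this field to $O'$. Then $O'\hat e_i=O\hat e_i$, and $\rho_j(O')\ne\rho_j(O)$ for every nonconstant $\rho_j$. Choose $O''\in\Omega$ with $O''\hat e_i\ne O\hat e_i$, and set

$$\bar\pi=\tfrac12(\pi(O)+\pi(O')),\qquad\pi_\varepsilon=\bar\pi+\varepsilon(\bar\pi-\pi(O'')).$$

For small $\varepsilon>0$, the point $\pi_\varepsilon$ stays in the chosen face of $P$. It also satisfies each cone constraint:

- If $a_j$ is always zero, it remains zero.
- If $\rho_j$ is constant, $a_j$ remains on the same open ray.
- In all other cases, the $a_j$-component of $\bar\pi$ is interior to the cone.

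The state component $X_\varepsilon$ of $\pi_\varepsilon$ therefore belongs to $\mathcal K$. However,

$$(O\hat e_i)^\top X_\varepsilon e_i=1+\varepsilon\big(1-(O\hat e_i)^\top O''\hat e_i\big)>1,$$

which contradicts $|X_\varepsilon e_i|\le1$. ∎

## 8. Numerical Illustration

Table 1 evaluates the bounds for a planar system (4) at $k=999$. Direct propagation uses $1000$ curved cones of width $2$. The entries come from the formulas in Theorems 1–3.

| Maximum width $D$ | Necessary | Sufficient |
|---|---|---|
| $2^{10}$ | 79 | 376 |
| $2^{20}$ | 44 | 98 |
| $2^{40}$ | 23 | 38 |
| unrestricted | 3 | 3 |

*Table 1. Curved cones in an exact Euclidean Hybrid Cone for $\mathcal X_{999}$, with unrestricted total size.*

**Remark 1.** The reduction replaces many narrow cones by fewer wide ones and adds binary generators. We make no claim about solver time or about sharpness of the relaxation. By Theorem 2, an exact Euclidean description of (4) with a bounded number of curved cones must have width exponential in $k$.

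## 9. Conclusion

Under Assumption 1 and in fixed dimension, we determined the worst-case number of curved cones in a Euclidean Hybrid Cone for an exact reachable set. It is asymptotic to $k/\log_2D$ for growing, subexponential width $D$, and it equals $n+1$ for unrestricted width and long horizons. For the diagonal systems (4), polynomial size leads to $\Theta(k/\log k)$ cones, so any larger saving in this format requires approximation. For estimation, the oscillator (8) shows that one cone per measurement can be unavoidable.

Two questions remain: i) what the optimal counts are when the matrices $B_q$ are rank deficient; and ii) whether exponents outside $\{1,2,\infty\}$ can lower the counts for reachable sets. The results also give a reference point for extending approximate reduction methods, such as those of [15], to Hybrid Cones.
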